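# Well-posedness and polynomial rates in nonlinear conditional moment restricted models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the restriction $E[\psi(Y-g_0(X))\mid W]=0$, where $X$ is endogenous and $\psi$ is bounded and monotone. Its leading case is nonparametric quantile IV regression. When the joint density of regressor, error and instrument is analytic, the linearized equation is severely ill posed, and existing theory gives logarithmic rates for Hölder-smooth $g_0$. We show that for almost every such density, in the sense of prevalence, the nonlinear equation is *well posed* on the noncompact set of all measurable functions with a given bound. We determine its modulus of continuity and the local minimax rate. The rate is polynomial when there are as many instruments as regressors, and is $n^{-1/4+o(1)}$ when there are more. It is attained by a quasi-posterior and by confidence sets whose validity needs no assumption on the density. We also prove polynomial rates for two explicit classes of heteroskedastic models. Models whose error is independent of the instrument are exceptional and remain ill posed.

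## 1. Introduction

Let $Z=(Y,X)$ and $W$ satisfy

$$E[\rho(Z,g_0)\mid W]=0,\qquad \rho(Z,g)=\psi(Y-g(X)).\tag{1.1}$$

The regressor $X\in[0,1]^p$ may be endogenous, the instrument $W$ lies in $[0,1]^d$, and the data $D_n$ are $n$ independent copies of $(Z,W)$. The known function $\psi:\mathbb R\to[-1,1]$ is nondecreasing and not constant. We write $\varepsilon=Y-g_0(X)$. The parameter space is

$$\mathcal H=\{g:[0,1]^p\to[-K,K]\text{ measurable}\},$$

where $K>\|g_0\|_\infty$. It is not compact in $L^2$.

**Example 1.1** (Nonparametric quantile IV regression). The restriction $P(\varepsilon\le0\mid W)=\gamma$ is (1.1) with $\psi(e)=\gamma-I_{(e\le0)}$.

**Example 1.2** (Robust IV regression). Huber's score $\psi(e)=\max\{-1,\min(e,1)\}$ gives a model that limits the influence of outliers.

**Example 1.3** (Nonparametric mean IV regression). The choice $\psi(e)=e$ lies outside our class and serves as the linear benchmark.

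Put $m_g(w)=E[\rho(Z,g)\mid W=w]$ and $G(g)=E\,m_g(W)^2$. How well the risk $G$ controls the estimation error is measured by

$$\omega(u)=\sup\{\|g-g_0\|:g\in\mathcal H,\ G(g)\le u^2\}.$$

We call the model *well posed* if $\omega(u)\to0$ as $u\to0$. This rules out both partial identification and what Liao and Jiang (2011) call type-III ill-posedness.

The general posterior consistency theorems of Liao and Jiang need a lower bound for $G$ away from the identified region. They verify it for Example 1.3, under a link condition and with a slowly growing sieve, but not for the quantile model. Kato (2013) obtained optimal posterior rates in the linear case.

For nonlinear restrictions, rates were derived by Horowitz and Lee (2007), Chen and Pouzo (2012), Gagliardini and Scaillet (2012) and Dunker et al. (2014), and for quasi-posteriors by Kankanala (2025). These analyses compare the model with its derivative at $g_0$. When the derivative is severely ill posed and $g_0$ has finite smoothness, this approach yields logarithmic rates, which are optimal in Example 1.3 [Chen and Reiss (2011)]. Shape restrictions can help [Chetverikov and Wilhelm (2017)], but they do not restore well-posedness in general [Scaillet (2016)].

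This paper shows that the derivative typically gives the wrong answer. Let the density of $(X,\varepsilon,W)$ be analytic in $(x,w)$, with exponential decay parameters $\alpha$ in $x$ and $\beta$ in $w$. For almost every such density the model is well posed. For $g_0$ in a Hölder ball of any order $s>p$, the local minimax rate is $\delta_n^{1+o(1)}$, where

$$\delta_n=\begin{cases}n^{-1/4},&d>p,\\ n^{-\alpha/(4\alpha+2\beta)},&d=p,\\ \exp\{-\alpha(\log n/(2\beta))^{d/p}\},&d<p.\end{cases}\tag{1.2}$$

For example, one regressor, one instrument and $\alpha=\beta$ give $n^{-1/6}$. Even with fewer instruments than regressors, the rate beats every power of $1/\log n$.

The reason is that a rapidly oscillating error $h=g-g_0$ averages out of the linear term of the moment condition, whereas $h^2$ does not. We construct an instrument that almost annihilates the linear term and has a positive response to the remainder.

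Several earlier ideas are related. Certifying stability by one test function is familiar from moment problems [Gamboa and Gassiat (1996)]. Second-order identification and the rate $n^{-1/4}$ go back, in parametric models, to Sargan (1983). Schock (2002) gave examples in which an equation and its linearization differ in well-posedness. Andrews (2017) showed that completeness is prevalent. For the quantile model, Chen et al. (2014) proved local identification, and Loh (2019) obtained global identification by a method that also yields topological genericity. None of these results gives a modulus of continuity for (1.1).

Section 2 states the well-posedness theorem. Section 3 derives posterior rates and proves optimality. Section 4 treats heteroskedastic quantile regression, and Section 5 concludes. Proofs are collected in the Appendix.

Throughout, $\|\cdot\|$ is the Lebesgue $L^2$ norm and $|\cdot|$ is the Euclidean norm. The positive constants $c$ and $C$ may change from line to line. They may depend on the distribution, but not on $g$, $n$ or the index $N$ used below.

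## 2. General well-posedness theorem

### 2.1. Designs

Let $\{\phi_i\}_{i\ge1}$ and $\{\varphi_j\}_{j\ge1}$ be the orthonormal tensor Legendre bases on $[0,1]^p$ and $[0,1]^d$, ordered by their largest coordinate degree. Then $\phi_1=1$ and $\|\phi_i\|_\infty\le Ci^{1/2}$. By Markov's inequality for polynomials, each differentiation multiplies this bound by at most $Ci^2$. The same holds for $\varphi_j$.

Fix positive nondecreasing weights $A_i$ and $B_j$ such that $A_i/i^8$ and $B_j/j^8$ are eventually nondecreasing. A *design* is a strictly positive density of $(X,\varepsilon,W)$ that satisfies $E[\psi(\varepsilon)\mid W]=0$ and has the form

$$f(x,e,w)=\sum_{i,j}f_{ij}(e)\phi_i(x)\varphi_j(w),\qquad \sup_{i,j}A_iB_j\sum_{l=0}^3\int|f_{ij}^{(l)}(e)|\,de<\infty.\tag{2.1}$$

The series converges uniformly. Hence $f$ is bounded and continuous, and the marginal densities $f_X$ and $f_W$ are bounded away from zero and infinity. In particular, $\|\cdot\|$ is equivalent to the $L^2(X)$ norm.

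Two choices of weights are of interest:

1. *Finitely smooth designs:* $A_i=i^\alpha$ and $B_j=j^\beta$, with $\alpha,\beta\ge8$.
2. *Analytic designs:* $A_i=\exp(\alpha i^{1/p})$ and $B_j=\exp(\beta j^{1/d})$, with $\alpha,\beta>0$.

If $(x,w)\mapsto f(x,\cdot,w)$ is real analytic near the closed cube, with values in the Sobolev space $W^{3,1}(\mathbb R)$, then (2.1) holds with analytic weights for some $\alpha$ and $\beta$.

### 2.2. Almost every design

We first need perturbations that preserve the moment restriction.

**Lemma 2.1.** *There are $\chi_1,\chi_2\in C_c^\infty(\mathbb R)$, each with integral zero, such that $F_l(t)=\int\psi(e-t)\chi_l(e)\,de$ satisfies*

$$F_1(0)=F_2(0)=F_2'(0)=0,\qquad F_1'(0)=1,\qquad F_2(t)\ge t^2\quad(|t|\le2K).$$

Let $\xi_{ij}$ and $\zeta_j$ be independent, with $\xi_{ij}\log(1+i+j)$ and $\zeta_j\log(2+j)$ uniform on $[-1,1]$. Define

$$\Xi(x,e,w)=\chi_1(e)\sum_{i,j}\frac{\xi_{ij}}{A_iB_j}\phi_i(x)\varphi_j(w)+\chi_2(e)\sum_j\frac{\zeta_j}{B_j}\varphi_j(w).\tag{2.2}$$

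This function is uniformly bounded and has fixed compact support. So for every design $f$ and all small $\tau>0$, every realization of $f+\tau\Xi$ is again a design, with the same law of $(X,W)$.

We say that a property holds for *almost every design* if, for every design $f$ and every such $\tau$, it holds at $f+\tau\Xi$ with probability one. The logarithms make the law of $\Xi$ compactly supported for the norm in (2.1). This is therefore the usual test for prevalence [Hunt, Sauer and Yorke (1992), Anderson and Zame (2001)].

### 2.3. The modulus of continuity

Write

$$r_j(g)=E[\rho(Z,g)\varphi_j(W)],\qquad G_N(g)=\sum_{j\le N}r_j(g)^2,$$

and put $u_N=A_N^{-2}B_N^{-1}$ and $N'=N-\lceil N^{9/10}\rceil$. The $r_j(g)$ are the coefficients of $m_gf_W$, so

$$cG(g)\le\sum_jr_j(g)^2\le CG(g).\tag{2.3}$$

**Theorem 2.1** (Well-posedness). *For almost every design, the following hold for all large $N$.*

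*(i) Every $g\in\mathcal H$ with $G_N(g)\le Nu_N^2$ satisfies $\|g-g_0\|\le N^2/A_{N'}$.*

*(ii) There is $h\in\operatorname{span}\{\phi_1,\dots,\phi_{N+1}\}$ such that $g_0+h\in\mathcal H$, $G(g_0+h)\le u_N^2$ and $N^{-8}\le A_N\|h\|\le1$.*

*In particular, the model is well posed, and*

$$N^{-8}/A_N\le\omega(u_N)\le N^2/A_{N'}.$$

**Corollary 2.1.** *For almost every analytic design, $\omega(u)=\Omega(u)^{1+o(1)}$ as $u\to0$, where*

$$\Omega(u)=\begin{cases}u^{1/2},&d>p,\\ u^{\alpha/(2\alpha+\beta)},&d=p,\\ \exp\{-\alpha(\beta^{-1}\log(1/u))^{d/p}\},&d<p.\end{cases}$$

*For almost every finitely smooth design and all small $u$,*

$$cu^{(\alpha+8)/(2\alpha+\beta)}\le\omega(u)\le Cu^{(\alpha-2)/(2\alpha+\beta)}.$$

*Proof.* Choose $N$ with $u_{N+1}<u\le u_N$ and use the monotonicity of $\omega$. In the finitely smooth case, $u_N=N^{-2\alpha-\beta}$. In the analytic case, $\log(1/u_N)=2\alpha N^{1/p}+\beta N^{1/d}$, which gives $A_N^{-1}=\Omega(u)^{1+o(1)}$. Replacing $N$ by $N'$ or $N+1$, or multiplying by a power of $N$, changes only the $o(1)$ term. ∎

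**Remark 2.1.** (1) No smoothness of $g$ or $g_0$ is assumed. Some bound $K$ is necessary, because tall thin spikes of norm one barely change $G$.

(2) At every analytic design, the derivative of $g\mapsto m_g$ at $g_0$ maps $\phi_N$ to a function of norm $O(1/A_N)$; see (A.2). The Hölder norms of $\phi_N$ grow only polynomially. So the modulus of the linearized equation is at least $(\log(1/u))^{-C}$, even on a Hölder ball. The same is true of Example 1.3 with the same law of $(X,W)$.

(3) The proof of (i) remains valid when all $\xi_{ij}$ are zero, and then the perturbation leaves the derivative at $g_0$ unchanged. Every design, even one with a noninjective derivative, is thus a limit of well-posed designs with exactly the same derivative.

(4) There are exceptional designs. Suppose that $\varepsilon$ is independent of $W$. For small $t>0$, choose $\theta\in(0,1)$ with
$$\theta E\psi(\varepsilon-t)+(1-\theta)E\psi(\varepsilon+t)=0.$$
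Let $h_N=t$ where the fractional part of $Nx_1$ is below $\theta$, and $h_N=-t$ elsewhere. Periodic averaging gives $m_{g_0+h_N}(w)\to0$ for each $w$. Hence $G(g_0+h_N)\to0$, although $\|h_N\|=t$.

## 3. Posterior convergence rates

### 3.1. Limited information likelihood

Partition $[0,1]^d$ into $k_n^d$ equal cubes $R_j$. Following Kim (2002), Liao and Jiang (2011) use the likelihood $L(g)=\exp\{-n\bar G(g)/2\}$, where

$$\bar G(g)=\sum_j\frac{\{n^{-1}\sum_{l=1}^n\rho(Z_l,g)I_{(W_l\in R_j)}\}^2}{n^{-1}\sum_{l=1}^nI_{(W_l\in R_j)}}$$

and empty cubes are omitted. A prior $\pi_n$, taken to be the law of a jointly measurable random function in $\mathcal H$, gives the quasi-posterior $\Pi(dg\mid D_n)\propto L(g)\pi_n(dg)$.

**Assumption 3.1.** For all $g\in\mathcal H$, $G(g)\le C\|g-g_0\|^2$ and $|m_g(w)-m_g(w')|\le C|w-w'|$.

Every design satisfies this assumption; see Appendix A.3.

**Theorem 3.1** (Posterior rate: arbitrary prior). *Suppose that Assumption 3.1 holds, that $\epsilon_n^2\ge k_n^d/n+k_n^{-2}$, and that*

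$$\pi_n(\|g-g_0\|\le\epsilon_n)\ge e^{-n\epsilon_n^2}.$$

*Then for every $M_n\to\infty$,*

$$\Pi\big(\|g-g_0\|>\omega(M_n\epsilon_n)\mid D_n\big)\to^p0.$$

The proof adapts the prior mass argument for Gibbs posteriors [Zhang (2006), Jiang and Tanner (2008)]. Together with Theorem 2.1, it shows that for almost every design neither a slowly growing sieve nor a shrinking prior is needed.

**Example 3.1** (A large sieve). Let $g_0$ be Hölder of order $s\in(0,1]$. Divide $[0,1]^p$ into $q_n$ equal cubes, and give $g$ independent uniform values in $[-K,K]$ on them. With $k_n\asymp n^{1/(d+2)}$, the theorem applies with

$$\epsilon_n=C\{q_n^{-s/p}+(q_n\log n/n)^{1/2}+n^{-1/(d+2)}\}.$$

If $d\ge p$, any $q_n\asymp n^b$ with $0<b<1$ gives a polynomial rate for almost every analytic design. For the severely ill-posed linear model, Corollary 4.1 of Liao and Jiang allows $q_n$ to grow only like a power of $\log n$.

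### 3.2. The optimal rate

Let $\mathcal G=\{g:\|g\|_{C^s}\le K\}\subset\mathcal H$ with $s>p$, and suppose that $\|g_0\|_{C^s}<K$. Let $\mathcal M$ consist of all pairs $(P',g')$ such that $g'\in\mathcal G$ and $P'$ is a law of $(Z,W)$ with $E_{P'}[\rho(Z,g')\mid W]=0$. No smoothness of $P'$ is required. Around the true law $P$, consider

$$\mathcal N_n=\{(P',g')\in\mathcal M:\ P'\ll P,\ E_P(dP'/dP-1)^2\le1/n\}.$$

With $J=\lceil(\log n)^{d+1}\rceil$, define

$$\hat G(g)=\sum_{j\le J}\Big\{\frac1n\sum_{l=1}^n\rho(Z_l,g)\varphi_j(W_l)\Big\}^2,\qquad \hat C=\{g\in\mathcal G:\hat G(g)\le J^4/n\},$$

and

$$\tilde\Pi(dg\mid D_n)\propto\exp\{-n^2\hat G(g)\}\,\pi_n(dg).$$

Here $\pi_n$ is any prior on $\mathcal G$ with $\pi_n(\|g-g_0\|\le n^{-1/2})\ge e^{-n}$. The uniform law on a minimal $n^{-1/2}$-net of $\mathcal G$ qualifies for large $n$. Neither procedure uses $\alpha$ or $\beta$. Note that the rate (1.2) is $\delta_n=\Omega(n^{-1/2})$.

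**Theorem 3.2** (Optimal rate). *The set $\hat C$ satisfies $\inf_{\mathcal M}P'(g'\in\hat C)\to1$. Moreover, for almost every analytic design and every $\eta\in(0,1)$:*

*(i) Uniformly over $(P',g')\in\mathcal N_n$,*

$$P'(\operatorname{diam}\hat C\le\delta_n^{1-\eta})\to1,\qquad E_{P'}\tilde\Pi(\|g-g'\|>\delta_n^{1-\eta}\mid D_n)\to0.$$

*(ii) Every sequence of estimators $\hat g$ satisfies*

$$\liminf_n\ \sup_{\mathcal N_n}P'(\|\hat g-g'\|\ge\delta_n^{1+\eta})\ge1/2.$$

*(iii) Every confidence set with asymptotic coverage at least $1-a$, uniformly over $\mathcal M$, has diameter at least $\delta_n^{1+\eta}$ with $P$-probability at least $1-2a-o(1)$.*

The statistician therefore does not have to assume that the design is analytic or typical. The set $\hat C$ is valid regardless, and it is small when the design is favorable.

## 4. Heteroskedastic quantile IV regression

### 4.1. The model

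We now give conditions that involve no random perturbation. In Example 1.1, let

$$Y=g_0(X)+U/\lambda(W),\qquad P(U\le0\mid W)=\gamma,$$

where $W$ is uniform on $[0,1]^d$ and $\lambda$ is positive and continuously differentiable.

**Assumption 4.1.** (i) The density $f_0(x,v,w)$ of $(X,U,W)$ extends continuously to $[0,1]^p\times\mathbb C\times O$, where $O$ is a complex neighborhood of $[0,1]^d$. The extension is holomorphic in $(v,w)$.

(ii) $\int\partial_vf_0(x,0,w)\,dw\ne0$ for every $x$.

**Example 4.1.** Let $\gamma\ne1/2$, and let $U\sim N(-\Phi^{-1}(\gamma),1)$ be independent of $W$. Given $(U,W)$, let $X$ have density $f_1(x\mid W)+\theta\sin(U)\cos(2\pi x_1)$, where $f_1$ is any positive analytic conditional density. Assumption 4.1 holds for small $\theta$, and $X$ is endogenous when $\theta\neq0$.

The derivative at $g_0$ is $h\mapsto-\lambda(w)\int f_0(x,0,w)h(x)\,dx$. It is severely ill posed, and $\lambda$ changes its singular values only by bounded factors. The effect of $\lambda$ on the nonlinear equation is much larger.

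### 4.2. Well-posedness

Write $\Delta_z^\kappa$ for the forward difference of order $\kappa$ with step $z$.

**Theorem 4.1** (Heteroskedastic errors). *Let Assumption 4.1 hold.*

*(i) Suppose that the last coordinate of $W$ is independent of $(X,U)$, and that $\lambda$ is a nonconstant function of that coordinate alone. Then $\omega(u)\le Cu^{1/2}$.*

*(ii) Suppose that $d=1$ and $\lambda\in C^\nu$ for an integer $\nu\ge1$. Suppose also that, for every integer $\kappa>\nu$ and every nondegenerate compact interval $I\subset[0,1)$,*

$$z^{-\nu-1}\|\Delta_z^\kappa\lambda\|_{L^2(I)}\to\infty\qquad(z\downarrow0).\tag{4.1}$$

*Then $\omega(u)\le u^{1/2-o(1)}$.*

*Assumption 3.1 holds in both cases, so the posterior of Example 3.1 contracts at a polynomial rate.*

**Remark 4.1.** Condition (4.1) says that $\lambda$ has finite smoothness everywhere. It holds for any smooth function plus a nonzero multiple of $\sum_l2^{-l(\nu+1/2)}\cos(2^lw)$. To see this, choose $l$ with $1\le2^lz<2$, and test $\Delta_z^\kappa\lambda$ against $e^{-\mathrm i2^lw}$ times a smooth bump on $I$. The result has order $z^{\nu+1/2}$.

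Identification through heteroskedasticity is known in parametric models [Lewbel (2012)]. Here it yields a stability estimate for an arbitrary bounded function, and the procedure does not need to know $\lambda$.

## 5. Conclusion and discussion

For a nonlinear conditional moment restriction, the singular values of the derivative do not determine how well $g_0$ can be estimated. For almost every analytic design with $d\ge p$, the optimal rate is polynomial, and its exponent is the same for all $s>p$.

The results have limits. They are asymptotic, and their constants depend on the design. Remark 2.1(4) excludes errors independent of the instrument. The same argument, alternating between two structural quantile curves, excludes the model of Chernozhukov and Hansen (2005), in which a restriction holds at every quantile. Our results concern restriction (1.1) on its own. We have also assumed a joint density, which excludes exogenous regressors shared by $X$ and $W$.

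Two questions remain open: the size of the $o(1)$ terms, and the transition from logarithmic to polynomial rates when the departure from independence shrinks with $n$.

## Appendix: Technical proofs

### A.1. Proof of Lemma 2.1

For $\vartheta\in C_c^\infty(\mathbb R)$, take $\chi=\vartheta'$. Then $\int\chi=0$, and

$$F(t)=\int\psi(e-t)\chi(e)\,de=-\int\vartheta(t+e)\,d\psi(e).$$

We claim that these functions $F$ are dense in $C^2[-2K,2K]$. A continuous linear functional that annihilates them defines a compactly supported distribution $\Lambda$ with $\Lambda*d\psi=0$. Since $d\psi$ is a nonzero finite positive measure, its Fourier transform has no zero near the origin. The Fourier transform of $\Lambda$ is entire and vanishes there, so $\Lambda=0$. The Hahn–Banach theorem gives the claim.

By density, $F\mapsto(F(0),F'(0))$ maps this subspace onto $\mathbb R^2$, which gives $F_1$. To obtain $F_2$, approximate $2t^2$ and subtract a small element of the subspace with the same value and derivative at zero. For a close enough approximation, $F_2(0)=F_2'(0)=0$ and $F_2''\ge2$. ∎

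### A.2. Proof of Theorem 2.1

We use Theorem 1.1 of Rudelson and Vershynin (2015):

> If a random vector has independent coordinates with densities bounded by $L$, then its orthogonal projection onto a fixed subspace of dimension $m$ has density at most $(CL)^m$, where $C$ is absolute.

For the variables $\xi_{ij}$ and $\zeta_j$ with $i,j\le N$, we may take $L=C\log N$. The conditions on the weights give, for large $N$,

$$A_i\ge ci^8,\qquad \sum_{i>N}A_i^{-2}\le NA_N^{-2},\tag{A.1}$$

and likewise for $B_j$.

*Step 1: expansion of the moments.* Fix $f$ and $\tau$. Let $f^\circ$ be $f+\tau\Xi$ without the second term of (2.2), and put $M_{ij}(t)=A_iB_j\int\psi(e-t)f^\circ_{ij}(e)\,de$. Moving derivatives onto $f^\circ_{ij}$ shows that the first three derivatives of $M_{ij}$ are bounded, uniformly in $i,j,t$ and $\xi$. Therefore

$$M_{ij}(t)-M_{ij}(0)=T_{ij}t+t^2Q_{ij}(t),\qquad |T_{ij}|+|Q_{ij}(t)|+|Q_{ij}'(t)|\le C.$$

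Neither $T_{ij}$ nor $Q_{ij}$ depends on $\zeta$. Since $F_1'(0)=1$, $T_{ij}$ equals $\tau\xi_{ij}$ plus a constant.

Let $g=g_0+h\in\mathcal H$ and $h_i=\int h\phi_i$. Under the design $f+\tau\Xi$, subtracting $r_j(g_0)=0$ gives

$$B_jr_j(g)=\sum_i\frac{T_{ij}h_i}{A_i}+\int h(x)^2\sum_i\frac{\phi_i(x)Q_{ij}(h(x))}{A_i}\,dx+\tau\zeta_j\int F_2(h(x))\,dx.\tag{A.2}$$

The series converge absolutely. The last two terms are bounded by $C\|h\|^2$, uniformly in $j$.

*Step 2: construction of an instrument.* Condition on $\xi$. Let $\mathcal T_N$ be an $N^{-3/4}$-net of $[-2K,2K]$ with $O(N^{3/4})$ points. Impose on $b\in\mathbb R^N$ the equations

$$\sum_{j\le N}b_jT_{ij}=0\quad(i\le N'),\qquad \sum_{j\le N}b_jQ_{ij}(t)=0\quad(i\le N^{1/8},\ t\in\mathcal T_N).\tag{A.3}$$

There are at most $N-N^{9/10}+CN^{7/8}$ of them. For large $N$ we can therefore fix a 16-dimensional space $V_N$ of solutions that does not depend on $\zeta$.

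The projection of $(\zeta_1,\dots,\zeta_N)$ onto $V_N$ has length at most $N^{-1/8}$ with probability at most $(CN^{-1/8}\log N)^{16}$. This is summable in $N$. By the Borel–Cantelli lemma, almost surely and for all large $N$, the normalized projection $b$ satisfies (A.3) and

$$|b|=1,\qquad \sum_j|b_j|\le N^{1/2},\qquad \sum_jb_j\zeta_j>N^{-1/8}.$$

Our instrument is $a_N=\sum_{j\le N}b_jB_j\varphi_j$.

*Step 3: proof of (i).* The first set of equations in (A.3), together with (A.1), gives

$$\Big|\sum_jb_j\sum_i\frac{T_{ij}h_i}{A_i}\Big|\le CN^{1/2}\sum_{i>N'}\frac{|h_i|}{A_i}\le\frac{CN\|h\|}{A_{N'}}.$$

By the second set and the bound on $Q_{ij}'$, we have $|\sum_jb_jQ_{ij}(t)|\le CN^{1/2}N^{-3/4}$ whenever $i\le N^{1/8}$ and $|t|\le2K$. Hence, for all $x$ and all such $t$,

$$\Big|\sum_i\frac{\phi_i(x)}{A_i}\sum_jb_jQ_{ij}(t)\Big|\le CN^{-1/4}+CN^{1/2}\sum_{i>N^{1/8}}i^{-15/2}\le CN^{-1/4}.$$

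Multiply (A.2) by $b_j$, sum over $j\le N$, and use $F_2(t)\ge t^2$. For large $N$, simultaneously for all $g\in\mathcal H$,

$$B_NG_N(g)^{1/2}\ \ge\ E[a_N(W)\rho(Z,g)]\ \ge\ \frac\tau2N^{-1/8}\|h\|^2-\frac{CN\|h\|}{A_{N'}}.$$

Solving this quadratic inequality gives

$$\|h\|\le CN^{9/8}/A_{N'}+CN^{1/16}B_N^{1/2}G_N(g)^{1/4}.$$

If $G_N(g)\le Nu_N^2$, the second term is at most $CN^{5/16}/A_N$. This proves (i), and (2.3) gives the upper bound on $\omega(u_N)$.

*Step 4: proof of (ii).* Let $\mathbf T=(T_{ij})_{i,j\le N}$. We bound its inverse by a standard argument for randomly perturbed matrices [cf. Sankar, Spielman and Teng (2006)].

The smallest singular value of $\mathbf T$ is at least $N^{-1/2}$ times the least distance from a row to the span of the other rows. Condition on those other rows and project onto a unit vector orthogonal to them. This shows that a given distance is at most $N^{-5/2}$ with probability at most $CN^{-5/2}\log N$. A union bound and the Borel–Cantelli lemma give $\|\mathbf T^{-1}\|_{\rm op}\le N^3$ for all large $N$, almost surely.

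For $y\in\mathbb R^N$ in the ball $|y|\le N^{-4}A_N^{-2}$, put

$$h_y=\sum_{i\le N}A_iy_i\phi_i+N^{-8}A_N^{-1}\phi_{N+1}.$$

Then $N^{-8}\le A_N\|h_y\|\le2N^{-4}$. Also $\|h_y\|_\infty\le CN\|h_y\|\to0$, so $g_0+h_y\in\mathcal H$. By (A.2), for every $j$,

$$B_jr_j(g_0+h_y)=\sum_{i\le N}T_{ij}y_i+e_j(y),\qquad |e_j(y)|\le CN^{-8}A_N^{-2},$$

where $e_j$ is continuous.

The map $y\mapsto-(\mathbf T^\top)^{-1}(e_j(y))_{j\le N}$ takes values of length at most $CN^{3+1/2-8}A_N^{-2}$. It therefore maps the ball into itself for large $N$. At a fixed point, which exists by Brouwer's theorem, $r_j(g_0+h_y)=0$ for all $j\le N$.

For $j>N$, we have $B_j|r_j(g_0+h_y)|\le CN^{-7/2}A_N^{-2}$. By (2.3) and (A.1),

$$G(g_0+h_y)\le CN^{-6}A_N^{-4}B_N^{-2}\le u_N^2.\qquad∎$$

### A.3. Proof of Theorem 3.1

We first check Assumption 3.1 for a design. Expansion (A.2) with $\tau=0$ gives $|r_j(g)|\le C\|g-g_0\|/B_j$. This bounds $G$. Since $\sum_j\|\varphi_j\|_{C^1}/B_j<\infty$, it also shows that the functions $m_gf_W$ are uniformly Lipschitz. By (2.1), $f_W$ is Lipschitz, and it is bounded away from zero.

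Now let $\mu_g(W)$ be the conditional mean of $\rho(Z,g)$ given the cube containing $W$. Assumption 3.1 gives

$$G(g)-Ck_n^{-2}\le E\mu_g(W)^2\le G(g).$$

For any function $b$ that is constant on each cube, completing the square gives

$$n\bar G(g)\ge\sum_l\{2b(W_l)\rho(Z_l,g)-b(W_l)^2\}.$$

Take $b=\mu_g/2$ and apply Hoeffding's lemma conditionally on the cube. Since $|\rho|\le1$,

$$EL(g)\le\big(Ee^{-\mu_g(W)^2/4}\big)^n\le\exp\{-nE\mu_g(W)^2/8\}.$$

By Fubini's theorem,

$$E\int_{G>M_n^2\epsilon_n^2}L\,d\pi_n\le\exp\{-(M_n^2-C)n\epsilon_n^2/8\}.\tag{A.4}$$

Conditioning on the cube labels also gives $E\bar G(g)\le G(g)+k_n^d/n$. This is at most $C\epsilon_n^2$ on $S=\{\|g-g_0\|\le\epsilon_n\}$. By Jensen's and Markov's inequalities, with probability tending to one,

$$\int L\,d\pi_n\ge\pi_n(S)\exp\Big\{-\frac n2\int\bar G\,d\pi_n(\cdot\mid S)\Big\}\ge e^{-M_nn\epsilon_n^2}.$$

Since $n\epsilon_n^2\ge1$, this bound and (A.4) give $\Pi(G>M_n^2\epsilon_n^2\mid D_n)\to^p0$. The definition of $\omega$ completes the proof. ∎

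### A.4. Proof of Theorem 3.2

Outer probabilities are understood where needed.

*Coverage.* For $(P',g')\in\mathcal M$, we have $E_{P'}\hat G(g')\le\sum_{j\le J}\|\varphi_j\|_\infty^2/n\le CJ^2/n$. Hence $P'(g'\notin\hat C)\le C/J^2$.

*Upper bounds.* We use two results from van der Vaart and Wellner (1996). By their Theorem 2.7.1, the supremum-norm entropy of $\mathcal G$ at radius $t$ is at most $Ct^{-p/s}$. By their Theorem 2.14.2, the expected supremum of the empirical process over a class bounded by one is at most a constant times its $L^2$ bracketing integral.

Since $f$ is bounded and $\psi$ is bounded and monotone, the bracket

$$[\psi(Y-g(X)-t),\ \psi(Y-g(X)+t)]$$

has squared $L^2(P)$ size at most $Ct$. The classes $\{\rho(\cdot,g)\varphi_j/\|\varphi_j\|_\infty:g\in\mathcal G\}$ therefore have bracketing entropy at most $Ct^{-2p/s}$ at radius $t$. Because $s>p$, their bracketing integrals are uniformly bounded. Summing over $j\le J$ gives

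$$E\sup_{\mathcal G}|\hat G^{1/2}-G_J^{1/2}|\le CJ^{3/2}/\sqrt n.$$

Let $\mathcal E_n$ be the event that this supremum is at most $J^2/(4\sqrt n)$. Then $P(\mathcal E_n^c)\to0$. Uniformly over $\mathcal N_n$, the Cauchy–Schwarz inequality gives

$$P'(\mathcal E_n^c)\le\{(1+1/n)^nP(\mathcal E_n^c)\}^{1/2}\to0.$$

On $\mathcal E_n$, every $g\in\hat C$ has $G_J(g)\le4J^4/n$, where $G_J$ is always computed under $P$. The same bound holds for $g'$ whenever $(P',g')\in\mathcal N_n$, because $|r_j(g')|\le\|\varphi_j\|_\infty/\sqrt n$.

Let $N$ be the largest integer with $u_N^2\ge4J^4/n$. Then $N\le C(\log n)^d\le J$ for large $n$. By Theorem 2.1(i), all these functions lie within $N^2/A_{N'}=\delta_n^{1+o(1)}$ of $g_0$.

Finally, on $\mathcal E_n$ and for large $n$, every $g\in\mathcal G$ with $\|g-g_0\|\le n^{-1/2}$ has $\hat G(g)\le J^4/(4n)$. Therefore

$$\tilde\Pi(\hat C^c\mid D_n)\le\exp\{n-3nJ^4/4\}\to0.$$

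This proves (i).

*Lower bounds.* Let $N$ now be the least integer with $u_N\le1/(\sqrt n\log n)$. Take $h$ from Theorem 2.1(ii) and put $g_n=g_0+h$. Then $\|h\|=\delta_n^{1+o(1)}$ and $G(g_n)=o(1/n)$. Also $\|h\|_{C^s}\le N^C/A_N\to0$, so $g_n\in\mathcal G$ for large $n$.

Write $\rho_n=\rho(Z,g_n)$, $m=m_{g_n}(W)$ and $\sigma^2=\operatorname{Var}(\rho_n\mid W)$. Boundedness of $f$ gives

$$\sup_wE[\,|\rho_n-\psi(\varepsilon)|\mid W=w]\le C\|h\|_\infty\to0.$$

Positivity and continuity of $f$ give $\inf_wE[\psi(\varepsilon)^2\mid W=w]>0$. Hence $\|m\|_\infty\to0$ and $\sigma^2\ge c$. For large $n$, the formula

$$\frac{dP_n'}{dP}=1-\frac{m(\rho_n-m)}{\sigma^2}$$

thus defines a probability law with the same marginal law of $W$. Under this law, $E[\rho_n\mid W]=0$. Moreover,

$$E_P(dP_n'/dP-1)^2=E_P(m^2/\sigma^2)\le CG(g_n)=o(1/n).$$

So $(P_n',g_n)\in\mathcal N_n$, and the laws of $D_n$ under $P$ and $P_n'$ are at total variation distance $o(1)$.

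No estimate can be at distance less than $\|h\|/2$ from both $g_0$ and $g_n$, which gives (ii). A confidence set as in (iii) contains both functions with $P$-probability at least $1-2a-o(1)$, which gives (iii). ∎

### A.5. Proof of Theorem 4.1

Expand $\int_0^vf_0(x,v',w)\,dv'=\sum_{l\ge1}c_l(x,w)v^l$. Cauchy's estimates give $\|c_l\|_\infty^{1/l}\to0$, and likewise for each derivative in $w$. For $g=g_0+h\in\mathcal H$,

$$-m_g(w)=\sum_{l\ge1}\lambda(w)^l\int c_l(x,w)h(x)^l\,dx.\tag{A.5}$$

This implies Assumption 3.1. Put $\bar c_l(x)=\int c_l(x,w)\,dw$. By Assumption 4.1(ii) and continuity, $\bar c_2$ has constant sign and $|\bar c_2|\ge c$.

*Proof of (i).* Write $\lambda$ for the random variable $\lambda(W)$. Its law dominates a multiple of Lebesgue measure on some interval. Expanding in the Legendre polynomials of that interval shows that the quadratic coefficient of a polynomial $R$ of degree at most $L$ is bounded by $C^L\{ER(\lambda)^2\}^{1/2}$.

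For $L\ge2$, the Riesz representer $a_L$ of this coefficient therefore satisfies

$$\{Ea_L(\lambda)^2\}^{1/2}\le C^L,\qquad E[a_L(\lambda)\lambda^l]=I_{(l=2)}\quad(0\le l\le L).$$

By (A.5) and the independence assumption,

$$\Big|E[a_L(\lambda)m_g(W)]+\int\bar c_2h^2\Big|\le\|h\|^2\sum_{l>L}C^{L+l}\|\bar c_l\|_\infty.$$

The last sum tends to zero as $L\to\infty$. Fixing $L$ large and applying the Cauchy–Schwarz inequality gives $\|h\|^2\le CG(g)^{1/2}$.

*Proof of (ii).* For a probability measure $\mu$ on $[0,1]^p\times[-2K,2K]$, define

$$S_\mu(w,y)=\int\sum_{l\ge2}c_l(x,w)y^{l-1}t^{l-2}\,\mu(dx,dt),\qquad b_\mu(w)=\partial_yS_\mu(w,\lambda(w)).$$

The function $S_\mu$ is analytic, and entire in $y$. Its derivatives are bounded on compact sets, uniformly in $\mu$. If $\|h\|>0$ and $\mu$ is the law of $(x,h(x))$ under $h^2dx/\|h\|^2$, then (A.5) reads

$$-\frac{m_g(w)}{\lambda(w)}=\int c_1(x,w)h(x)\,dx+\|h\|^2S_\mu(w,\lambda(w)).\tag{A.6}$$

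We claim that no $b_\mu$ vanishes identically. First, $\partial_yS_\mu\not\equiv0$, because $\int\partial_yS_\mu(w,0)\,dw=\int\bar c_2\,d\mu\ne0$. So if $b_\mu\equiv0$, there is a least $l\ge2$ with $\partial_y^lS_\mu(w,\lambda(w))\not\equiv0$. The implicit function theorem, applied to $\partial_y^{l-1}S_\mu(w,\lambda(w))=0$, then makes $\lambda$ analytic on some interval. This contradicts (4.1) and proves the claim.

The family $\{b_\mu\}$ is compact in $C[0,1]$, as a continuous image of the weakly compact set of measures $\mu$. Hence there are $c>0$ and finitely many nondegenerate compact intervals in $[0,1)$ such that each $|b_\mu|$ is at least $c$ on one of them.

By the chain rule, the $\nu$th derivative of $w\mapsto S_\mu(w,\lambda(w))$ is $b_\mu\lambda^{(\nu)}+R_\mu$, where $b_\mu$ and $R_\mu$ are Lipschitz uniformly in $\mu$. A difference of order $\nu$ equals $z^\nu$ times an average of the $\nu$th derivative. Freezing $b_\mu$ and $R_\mu$ at $w$ therefore gives, for $\kappa>\nu$,

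$$\Delta_z^\kappa\{S_\mu(w,\lambda(w))\}=b_\mu(w)\Delta_z^\kappa\lambda(w)+O(z^{\nu+1}),$$

uniformly in $w$ and $\mu$.

Apply $\Delta_z^\kappa$ to (A.6), and take the $L^2$ norm on one of the intervals where $|b_\mu|\ge c$. The left side contributes at most $CG(g)^{1/2}$, and the linear term at most $Cz^\kappa\|h\|$. By (4.1), for all $z$ below a threshold that does not depend on $h$,

$$z^{\nu+1}\|h\|^2\le CG(g)^{1/2}+Cz^\kappa\|h\|.$$

For $\kappa>\nu+1$, choose $z^{\kappa-\nu-1}=c\|h\|$ with $c$ small. This is admissible because $\|h\|\le2K$, and it gives

$$\|h\|^{2+(\nu+1)/(\kappa-\nu-1)}\le C_\kappa G(g)^{1/2}.$$

Since $\kappa$ is arbitrary, (ii) follows. ∎

## References

Anderson, R. M. and Zame, W. R. (2001). Genericity with infinitely many parameters. *Adv. Theor. Econ.* **1**.

Andrews, D. W. K. (2017). Examples of $L^2$-complete and boundedly-complete distributions. *J. Econometrics* **199** 213–220.

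Chen, X., Chernozhukov, V., Lee, S. and Newey, W. K. (2014). Local identification of nonparametric and semiparametric models. *Econometrica* **82** 785–809.

Chen, X. and Pouzo, D. (2012). Estimation of nonparametric conditional moment models with possibly nonsmooth generalized residuals. *Econometrica* **80** 277–321.

Chen, X. and Reiss, M. (2011). On rate optimality for ill-posed inverse problems in econometrics. *Econometric Theory* **27** 497–521.

Chernozhukov, V. and Hansen, C. (2005). An IV model of quantile treatment effects. *Econometrica* **73** 245–261.

Chetverikov, D. and Wilhelm, D. (2017). Nonparametric instrumental variable estimation under monotonicity. *Econometrica* **85** 1303–1320.

Dunker, F., Florens, J.-P., Hohage, T., Johannes, J. and Mammen, E. (2014). Iterative estimation of solutions to noisy nonlinear operator equations in nonparametric instrumental regression. *J. Econometrics* **178** 444–455.

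Gagliardini, P. and Scaillet, O. (2012). Nonparametric instrumental variable estimation of structural quantile effects. *Econometrica* **80** 1533–1562.

Gamboa, F. and Gassiat, E. (1996). Sets of superresolution and the maximum entropy method on the mean. *SIAM J. Math. Anal.* **27** 1129–1152.

Horowitz, J. L. and Lee, S. (2007). Nonparametric instrumental variables estimation of a quantile regression model. *Econometrica* **75** 1191–1208.

Hunt, B. R., Sauer, T. and Yorke, J. A. (1992). Prevalence: A translation-invariant "almost every" on infinite-dimensional spaces. *Bull. Amer. Math. Soc.* **27** 217–238.

Jiang, W. and Tanner, M. A. (2008). Gibbs posterior for variable selection in high-dimensional classification and data mining. *Ann. Statist.* **36** 2207–2231.

Kankanala, S. (2025). Generalized Bayes in conditional moment restriction models. arXiv:2510.01036.

Kato, K. (2013). Quasi-Bayesian analysis of nonparametric instrumental variables models. *Ann. Statist.* **41** 2359–2390.

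Kim, J.-Y. (2002). Limited information likelihood and Bayesian analysis. *J. Econometrics* **107** 175–193.

Lewbel, A. (2012). Using heteroscedasticity to identify and estimate mismeasured and endogenous regressor models. *J. Bus. Econom. Statist.* **30** 67–80.

Liao, Y. and Jiang, W. (2011). Posterior consistency of nonparametric conditional moment restricted models. *Ann. Statist.* **39** 3003–3031.

Loh, I. (2019). Nonparametric identification and estimation with independent, discrete instruments. arXiv:1906.05231.

Rudelson, M. and Vershynin, R. (2015). Small ball probabilities for linear images of high-dimensional distributions. *Int. Math. Res. Not.* **2015** 9594–9617.

Sankar, A., Spielman, D. A. and Teng, S.-H. (2006). Smoothed analysis of the condition numbers and growth factors of matrices. *SIAM J. Matrix Anal. Appl.* **28** 446–476.

Sargan, J. D. (1983). Identification and lack of identification. *Econometrica* **51** 1605–1633.

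Scaillet, O. (2016). On ill-posedness of nonparametric instrumental variable regression with convexity constraints. *Econom. J.* **19** 232–236.

Schock, E. (2002). Non-linear ill-posed equations: Counter-examples. *Inverse Problems* **18** 715–717.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes.* Springer, New York.

Zhang, T. (2006). From $\varepsilon$-entropy to KL-entropy: Analysis of minimum information complexity density estimation. *Ann. Statist.* **34** 2180–2210.
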